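\documentclass[12pt,fleqn,reqno]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=2.5cm]{geometry}
\usepackage{parskip}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\DeclareMathOperator{\Zer}{Zer}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\gr}{Gr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Id}{Id}
\DeclarePairedDelimiter{\inner}{\langle}{\rangle}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
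\newcommand{\GapOpt}{\operatorname{Gap}_{\mathrm{opt}}}
\newcommand{\GapFeas}{\operatorname{Gap}_{\mathrm{feas}}}
\newcommand{\scrH}{\mathcal{H}}
\newcommand{\scrK}{\mathcal{K}}
\newcommand{\scrS}{\mathcal{S}}
\newcommand{\opA}{\mathsf{A}}
\newcommand{\opB}{\mathsf{B}}
\newcommand{\opF}{\mathsf{F}}
\newcommand{\opG}{\mathsf{G}}
\newcommand{\opJ}{\mathsf{J}}
\newcommand{\opM}{\mathsf{M}}
\newcommand{\opT}{\mathsf{T}}
\newcommand{\opZ}{\mathsf{Z}}
\newcommand{\NC}{\mathsf{NC}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ce}{\mathtt{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\eqdef}{\triangleq}
\renewcommand{\bar}{\overline}

\title{A short proof of the complexity guarantees of a regularization method for hierarchical variational inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cortild, Marschner and Staudigl bounded the optimality and feasibility gaps of a double-loop Tikhonov-proximal method for variational inequalities posed over the zeros of a maximally monotone operator in a Hilbert space. We give a simpler proof of their main theorem. We measure distances at the exact solutions of the auxiliary problems instead of at the computed iterates. A three-line estimate and one telescoping sum then yield all four parts of the theorem. The recursion no longer involves a constant of the original proof that turns out to be always infinite. This constant survives in two places in the statement, and examples show that in those places it cannot in general be made finite.
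\end{abstract}

\section{Introduction}\label{sec:intro}

Optimization and equilibrium models often have many solutions, and a second criterion is then used to choose among them. If both levels are convex minimization problems in the same variable, one speaks of simple bi-level optimization. Replacing gradients by monotone operators leads to the problem
\begin{equation}\label{eq:P}\tag{P}
\text{find } u\in\scrS_0\eqdef\Zer(\opM)\text{ such that }\inner{\opG u,y-u}\ge0\quad\text{for all }y\in\scrS_0 ,
\end{equation}
posed in a real Hilbert space $\scrH$. The lower-level operator $\opM$ is maximally monotone, and the upper-level operator $\opG$ is monotone and Lipschitz continuous.

\begin{example}[Nested Variational Inequalities]\label{ex:VI}
Let $\opM=\opF+\NC_\scrK$, where $\opF$ is monotone and Lipschitz continuous and $\NC_\scrK$ is the normal cone of a closed convex set $\scrK$. Then $\scrS_0$ is itself the solution set of a variational inequality. If it describes the equilibria of a game and $\opG=\nabla g$, then \eqref{eq:P} picks an equilibrium of least cost $g$.
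\end{example}

A standard approach to \eqref{eq:P} takes approximate proximal steps for $\opM+\beta_n\opG$ while $\beta_n$ decreases slowly to zero \cite{Cabot,FPSL}. Cortild, Marschner and Staudigl \cite{CMS} proposed a general method of this kind, called \texttt{DANTE}. Their main result \cite[Theorem 3.10]{CMS} concerns a weighted average of the iterates and has four parts: (a) bounds on an optimality gap, (b) bounds on a feasibility gap, (c) optimality of weak accumulation points, and (d) a lower bound on the optimality gap under weak sharpness.

\subsection{Contributions}

The proof in \cite{CMS} follows the distance from the computed iterate $w_n$ to a test point. The inclusion that drives the method holds at a different point, the exact solution $u_n$ of the auxiliary problem. Each step therefore needs five perturbation estimates to pass between the two points \cite[Proposition 3.7]{CMS}, and the result is then summed separately for each gap \cite[Lemmas 3.8 and 3.9]{CMS}. We follow the distance from $u_n$ instead, with these consequences.
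\begin{itemize}
\item \textbf{A shorter argument.} Inexactness enters the recursion through a single triangle inequality, and one summation serves both gaps (Proposition \ref{prop:main}). We return to the computed iterates only after averaging. No result of \cite{CMS} is used.
\item \textbf{Finite constants.} One of the five original estimates introduces the constant $C_\opM=\sup\{\norm v:(x,v)\in\gr(\opM)\}$, on which all four parts then rely. Under the standing assumptions $C_\opM=+\infty$ (Remark \ref{rem:CM}). Our proofs of (a) and (c) do not involve it. Neither does our proof of (d) if $\dom(\opM)$ is convex or $\scrH$ is finite-dimensional. Part (b) follows from a finite inequality at each point of the graph.
\item \textbf{Limits of the statement.} Two examples show that the remaining occurrences of $C_\opM$ cannot in general be replaced by finite constants.
\end{itemize}

We know of no proof of the theorem other than the original one. Our ingredients are familiar, and what we add is their arrangement.
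\begin{itemize}
\item The averaging weights, the extra factor $\beta_n$ used for the feasibility gap, and the lower bound in (a) are taken from \cite{CMS}. Similar devices appear for extragradient methods in \cite{SY,ACF}. Earlier complexity results include \cite{KY,LPS}.
\item Summing a proximal inequality against an arbitrary point of the graph, and then invoking maximality, is the classical ergodic argument of Br\'ezis and Lions \cite{BL} and Passty \cite{Passty}. The last step of (c) is Minty's linearization argument.
\item An error in the output of one resolvent, as in Rockafellar's inexact proximal point method \cite{Roc76}, can be read as an error in the input of the next. This change of viewpoint is also known; see for instance \cite{Eckstein}.
\item The more recent papers \cite{DMSS,BCCH} obtain gap estimates in Hilbert spaces for single-loop methods. They study different algorithms and do not contain the theorem considered here.
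\end{itemize}

\paragraph{Organization of the paper.}
Section \ref{sec:algo} recalls the method, and Section \ref{sec:analysis} proves the theorem and compares it with the original statement. The later sections are not needed for the proof. Section \ref{sec:splitting} removes $C_\opM$ from (b) for concrete splittings, Section \ref{sec:examples} gives the two examples, and Section \ref{sec:conc} closes the paper.

\subsection{Notation and Definitions}

Throughout, $\scrH\neq\{0\}$. We write $\gr(\opA)$, $\dom(\opA)$ and $\Zer(\opA)$ for the graph, domain and zero set of $\opA\colon\scrH\to2^\scrH$. For $\mu\ge0$, we call $\opA$ \emph{$\mu$-monotone} if $\inner{a-b,x-y}\ge\mu\norm{x-y}^2$ whenever $(x,a),(y,b)\in\gr(\opA)$. Monotone means $0$-monotone, and maximality refers to inclusion of graphs. Minty's theorem \cite{Minty62,BC} states that a monotone $\opA$ is maximal exactly when $\Id+\opA$ is onto. In that case $\opJ_\opA\eqdef(\Id+\opA)^{-1}$ and $\Id-\opJ_\opA$ are nonexpansive, that is, $1$-Lipschitz. Sums $\sum_{n<N}$ start at $n=0$, and $0\cdot\infty=0$.

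\section{Outline of the Algorithm}\label{sec:algo}

We work under the two standing assumptions of \cite{CMS}.

\begin{assumption}\label{ass:1}
The operator $\opG\colon\scrH\to\scrH$ is $L_\opG$-Lipschitz and $\mu$-monotone for some $\mu\ge0$. The operator $\opM\colon\scrH\to2^\scrH$ is maximally monotone, $\dom(\opM)$ is bounded, and $\scrS_0\ne\varnothing$.
\end{assumption}

Fix $\alpha>0$. Given an anchor $w\in\scrH$ and $\beta>0$, the auxiliary problem asks for the point $u=u_\beta(w)$, unique by strong monotonicity, such that
\begin{equation}\label{eq:Aux}\tag{Aux}
\alpha(w-u)\in(\opM+\beta\opG)u .
\end{equation}

\begin{assumption}\label{ass:2}
There is $\bar q\in(0,1)$ such that each pair $(w,\beta)$ comes with maps $\opT_k\colon\scrH\to\scrH$, a point $p\in\scrH$ and a nonexpansive map $\opZ\colon\scrH\to\scrH$ satisfying
\[
\norm{\opT_kz-p}\le\bar q\norm{z-p}\quad\text{for all $k$ and $z$},\qquad \opZ p=u_\beta(w).
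\]
\end{assumption}

\subsection{Inner Loop}

Given momentum parameters $\tau_k\in[0,1]$, relaxation parameters $\theta_k\in(0,1)$ and a tolerance $\eps>0$, the inner loop starts from $y_0=y_1=w$ and computes
\[
z_k=y_k+\tau_k(y_k-y_{k-1}),\qquad y_{k+1}=(1-\theta_k)z_k+\theta_k\opT_kz_k .
\]
It stops at the first index $K$ with $\norm{y_{K+1}-z_K}\le\eps$. The new anchor is $w^+=\opZ y_{K+1}$.

\begin{lemma}\label{lem:stop}
At termination,
\[
\norm{w^+-u_\beta(w)}\le\norm{y_{K+1}-p}\le\ce\eqdef\eps\Big(\frac1{\theta_K(1-\bar q)}-1\Big).
\]
\end{lemma}
\begin{proof}
The first inequality holds because $\opZ$ is nonexpansive. With $c=1-\theta_K(1-\bar q)<1$ we have $\norm{y_{K+1}-p}\le c\norm{z_K-p}\le c\,(\norm{y_{K+1}-p}+\eps)$, which gives the second.
\end{proof}

\begin{remark}
For constant relaxation $\theta_k\equiv\bar\theta$, this $\ce$ is the number in \cite[(2.2)]{CMS}. For variable relaxation, \cite{CMS} writes an upper bound $\bar\theta$ in place of $\theta_K$. We keep $\theta_K$ because the expression decreases in $\theta_K$. Both analyses use $\ce$ only as a bound on the error at termination.
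\end{remark}

\subsection{Restarting Procedure}

Let $w_0\in\scrH$, and let $(\beta_n)$ be positive and non-increasing. \texttt{DANTE} obtains $w_{n+1}$ by running the inner loop to termination with anchor $w_n$, parameter $\beta_n$ and a tolerance $\eps_n$. Put $u_{n+1}\eqdef u_{\beta_n}(w_n)$, and let $\ce_n>0$ be the bound from Lemma \ref{lem:stop}. All that we need from the method is
\begin{equation}\label{eq:model}
\alpha(w_n-u_{n+1})\in(\opM+\beta_n\opG)u_{n+1},\qquad\norm{w_{n+1}-u_{n+1}}\le\ce_n .
\end{equation}
The output after $N$ restarts is the average $\bar w_N$ defined by
\[
\lambda_0=1,\quad\lambda_{n+1}=\Big(1+\frac{2\mu\beta_n}\alpha\Big)\lambda_n,\quad
S_N=\sum_{n<N}\lambda_n\beta_n,\quad
\bar w_N=\frac1{S_N}\sum_{n<N}\lambda_n\beta_nw_{n+1}.
\]
We average three more sequences with the same weights:
\[
\bar u_N=\frac1{S_N}\sum_{n<N}\lambda_n\beta_nu_{n+1},\qquad
\bar\beta_N=\frac1{S_N}\sum_{n<N}\lambda_n\beta_n^2,\qquad
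\bar\ce_N=\frac1{S_N}\sum_{n<N}\lambda_n\beta_n\ce_n .
\]
By \eqref{eq:model},
\begin{equation}\label{eq:close}
\bar u_N\in\conv\dom(\opM),\qquad\norm{\bar w_N-\bar u_N}\le\bar\ce_N .
\end{equation}

\section{Convergence Analysis}\label{sec:analysis}

\subsection{Gap Functions and Constants}

The next two definitions are those of \cite{CMS}.

\begin{definition}
The \emph{optimality gap} and the \emph{feasibility gap} of $y\in\scrH$ are
\[
\GapOpt(y)\eqdef\sup_{x\in\scrS_0}\inner{\opG x,y-x},\qquad
\GapFeas(y)\eqdef\sup_{(x,v)\in\gr(\opM)}\inner{v,y-x}.
\]
\end{definition}

The function $\GapFeas$ is convex. It is nonnegative, as one sees by taking $x\in\scrS_0$ and $v=0$. By maximal monotonicity it vanishes exactly on $\scrS_0$, so $\scrS_0$ is convex.

\begin{definition}
The set $\scrS_0$ is \emph{weakly sharp} with constant $\kappa>0$ and order $\rho\ge1$ if every $y\in\dom(\opM)$ satisfies
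\begin{equation}\label{eq:WS}
\kappa\dist(y,\scrS_0)^\rho\le\GapFeas(y).
\end{equation}
\end{definition}

Assumption \ref{ass:1} makes the following four constants finite:
\begin{align*}
D&\eqdef\diam\dom(\opM), & C_\opG&\eqdef\sup_{x\in\dom(\opM)}\norm{\opG x},\\
c_0&\eqdef\frac\alpha2\sup_{x\in\dom(\opM)}\norm{w_0-x}^2, & c_1&\eqdef(\alpha+2\mu\beta_0)D .
\end{align*}
We also write $\ce_{\max}\eqdef\sup_n\ce_n$ and $C_\opM\eqdef\sup\{\norm v:(x,v)\in\gr(\opM)\}$.

\begin{remark}\label{rem:CM}
The constant $C_\opM$ is treated as finite in \cite{CMS}, but it never is. By Minty's theorem every point of $\scrH$ equals $x+v$ for some $(x,v)\in\gr(\opM)$. Since $x$ ranges over a bounded set, $v$ does not.
\end{remark}

\subsection{Convergence Analysis of Restarting Procedure}

The whole theorem rests on the following estimate.

\begin{proposition}\label{prop:main}
Let $(t_n)$ be positive and non-increasing. For all $(x,v)\in\gr(\opM)$ and $N\ge1$,
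\begin{equation}\label{eq:main}
\sum_{n<N}t_n\lambda_n\inner{v+\beta_n\opG x,u_{n+1}-x}\le c_0t_0+c_1\sum_{n<N}t_n\lambda_n\ce_n .
\end{equation}
\end{proposition}
\begin{proof}
Set $u_0=w_0$, $\ce_{-1}=0$ and $r_n=\norm{u_n-x}$. Then $\norm{w_n-x}\le r_n+\ce_{n-1}$ and $r_{n+1}\le D$ for all $n\ge0$. Since $\opM+\beta_n\opG$ is $\mu\beta_n$-monotone, \eqref{eq:model} gives
\begin{equation}\label{eq:step}
\begin{aligned}
\inner{v+\beta_n\opG x,u_{n+1}-x}
&\le\alpha\inner{w_n-u_{n+1},u_{n+1}-x}-\mu\beta_nr_{n+1}^2\\
&\le\alpha(r_n+\ce_{n-1})r_{n+1}-(\alpha+\mu\beta_n)r_{n+1}^2\\
&\le\tfrac\alpha2r_n^2-\big(\tfrac\alpha2+\mu\beta_n\big)r_{n+1}^2+\alpha D\ce_{n-1}.
\end{aligned}
\end{equation}
Multiply by $t_n\lambda_n$ and sum. As $t_n\lambda_n(\frac\alpha2+\mu\beta_n)\ge\frac\alpha2t_{n+1}\lambda_{n+1}$, the squares telescope to at most $\frac\alpha2t_0r_0^2\le c_0t_0$. By the same inequality, the coefficient $\alpha Dt_{n+1}\lambda_{n+1}$ of $\ce_n$ is at most $c_1t_n\lambda_n$.
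\end{proof}

The choice $t_n=1$ controls optimality, and the choice $t_n=\beta_n$ controls feasibility.

\begin{theorem}[Main Theorem]\label{thm:main}
Suppose that Assumptions \ref{ass:1} and \ref{ass:2} hold and that \texttt{DANTE} produces $(w_n)$ with $(\beta_n)$ non-increasing. For $N\ge1$, put
\[
\Delta_N\eqdef\frac{\beta_0c_0}{S_N}+C_\opG D\,\bar\beta_N+c_1\bar\ce_N .
\]
\begin{itemize}
\item[(a)] The optimality gap satisfies
\[
-C_\opG\dist(\bar w_N,\scrS_0)\le\GapOpt(\bar w_N)\le\frac{c_0}{S_N}+(c_1+\beta_0C_\opG)\frac{\sum_{n<N}\lambda_n\ce_n}{S_N}.
\]
\item[(b)] We have $\GapFeas(\bar u_N)\le\Delta_N$ and
\begin{equation}\label{eq:pointwise}
\inner{v,\bar w_N-x}\le\Delta_N+\norm v\,\bar\ce_N\qquad\text{for all }(x,v)\in\gr(\opM).
\end{equation}
In particular, $0\le\GapFeas(\bar w_N)\le\Delta_N+C_\opM\bar\ce_N$.
\item[(c)] If $\beta_n\to0$, $\ce_n/\beta_n\to0$ and $S_N\to\infty$, then every weak accumulation point of $(\bar w_N)$ solves \eqref{eq:P}.
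\item[(d)] If $\scrS_0$ is weakly sharp with constant $\kappa$ and order $\rho$, then
\[
\GapOpt(\bar w_N)\ge-C_\opG\,\kappa^{-1/\rho}\,(\Delta_N+c_2\bar\ce_N)^{1/\rho}
\]
with $c_2=C_\opM$. Whenever \eqref{eq:WS} holds on $\conv\dom(\opM)$, one may instead take $c_2=\kappa\rho(D+\ce_{\max})^{\rho-1}$.
\end{itemize}
\end{theorem}
\begin{proof}
(a) Let $x\in\scrS_0$. With $t_n=1$ and $v=0$, inequality \eqref{eq:main} reads
\[
S_N\inner{\opG x,\bar u_N-x}\le c_0+c_1\sum_{n<N}\lambda_n\ce_n .
\]
By \eqref{eq:close}, replacing $\bar u_N$ with $\bar w_N$ adds at most $S_NC_\opG\bar\ce_N\le\beta_0C_\opG\sum_{n<N}\lambda_n\ce_n$ to the left side. Also $\inner{\opG x,\bar w_N-x}\ge-C_\opG\norm{\bar w_N-x}$. Taking the supremum over $x\in\scrS_0$ gives both bounds.

(b) Take $t_n=\beta_n$ in \eqref{eq:main} and use $\inner{\opG x,u_{n+1}-x}\ge-C_\opG D$. This yields $\inner{v,\bar u_N-x}\le\Delta_N$ for all $(x,v)\in\gr(\opM)$. Now \eqref{eq:close} gives \eqref{eq:pointwise}.

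(c) The numbers $\bar\beta_N$, $\bar\ce_N$ and $S_N^{-1}\sum_{n<N}\lambda_n\ce_n$ are weighted means of the null sequences $\beta_n$, $\ce_n$ and $\ce_n/\beta_n$. They tend to zero because the total weight $S_N$ diverges. Let $\tilde w$ be a weak accumulation point. Passing to the limit in \eqref{eq:pointwise} for each fixed $(x,v)$ gives $\GapFeas(\tilde w)\le0$, so $\tilde w\in\scrS_0$. In the same way, (a) gives $\inner{\opG x,\tilde w-x}\le0$ for all $x\in\scrS_0$. For $y\in\scrS_0$ and $s\in(0,1]$, the choice $x=\tilde w+s(y-\tilde w)$ yields $\inner{\opG x,y-\tilde w}\ge0$. Letting $s\downarrow0$, we get $\inner{\opG\tilde w,y-\tilde w}\ge0$.

(d) By (a), it suffices to show that $\kappa\dist(\bar w_N,\scrS_0)^\rho\le\Delta_N+c_2\bar\ce_N$. Suppose that \eqref{eq:WS} holds on $\conv\dom(\opM)$, and put $d=\dist(\bar u_N,\scrS_0)\le D$. Then $\kappa d^\rho\le\Delta_N$ by (b). By \eqref{eq:close} and the mean value theorem,
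\[
\kappa\dist(\bar w_N,\scrS_0)^\rho\le\kappa(d+\bar\ce_N)^\rho\le\Delta_N+\kappa\rho(D+\ce_{\max})^{\rho-1}\bar\ce_N .
\]
For $c_2=C_\opM$, the required inequality follows from (b) when \eqref{eq:WS} holds at $\bar w_N$, and it holds in every case by Remark \ref{rem:CM}.
\end{proof}

\begin{remark}\label{rem:conv}
Weak sharpness already gives \eqref{eq:WS} on $\conv\dom(\opM)$ if $\dom(\opM)$ is convex, as in Example \ref{ex:VI}. It also does so if $\dim\scrH<\infty$. In that case the domain of a maximally monotone operator contains the relative interior of its convex hull \cite{Minty61}. Fix $z$ in this relative interior and $a\in\opM z$. Monotonicity gives $\GapFeas(z)\le D\norm a<\infty$. For $y\in\conv\dom(\opM)$ and $s\in(0,1)$, the point $y_s=(1-s)y+sz$ lies in $\dom(\opM)$, so
\[
\kappa\dist(y_s,\scrS_0)^\rho\le(1-s)\GapFeas(y)+s\GapFeas(z).
\]
Letting $s\downarrow0$ gives \eqref{eq:WS} at $y$.
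\end{remark}

\subsection{Comparison with the Original Statement}\label{sec:compare}

Besides the lower bounds in (a) and (b), the estimates asserted in \cite[Theorem 3.10]{CMS} are
\begin{align*}
\GapOpt(\bar w_N)&\le\frac{C_2}{S_N}+C_1\frac{\sum_{n<N}\lambda_n\ce_n}{S_N},\\
\GapFeas(\bar w_N)&\le R_N\eqdef\frac{\beta_0C_2}{S_N}+C_4\bar\beta_N+C_1\bar\ce_N,
\end{align*}
and, under weak sharpness, $\GapOpt(\bar w_N)\ge-C_\opG(R_N/\kappa)^{1/\rho}$. With $\beta_{\max}\ge\beta_0$, the constants are
\begin{align*}
C_1&=2(\alpha+\mu\beta_{\max})(\ce_{\max}+D)+C_\opM+\beta_{\max}C_\opG,\\
C_2&=\alpha(\ce_0^2+D^2),\qquad C_4=C_\opG(\ce_{\max}+D).
\end{align*}
This $C_1$ is the one obtained in the proof of \cite[Proposition 3.7]{CMS}; its statement prints the last two summands divided by $\alpha$. The value of $C_2$ is derived there using $\dist(w_0,\dom(\opM))\le\ce_0$. In that situation $c_0\le\frac\alpha2(\ce_0+D)^2\le C_2$, while our $c_0$ covers every starting point. Comparing summand by summand, and without using $C_\opM=\infty$, we also have
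\[
c_1+\beta_0C_\opG\le C_1,\qquad c_1+C_\opM\le C_1,\qquad C_\opG D\le C_4 .
\]
Thus Theorem \ref{thm:main} contains the original (a), (b) and (d). The hypotheses of our (c) are those of \cite[Assumption 5]{CMS} without the condition $\bar\beta_N\to0$, which the proof shows to be automatic.

\section{Relevant Splitting Methods}\label{sec:splitting}

We now make the feasibility bound at $\bar w_N$ finite in concrete cases. Let $\opM=\opA+\opF$, with $\opA$ maximally monotone and $\opF\colon\scrH\to\scrH$ monotone and $L_\opF$-Lipschitz. The map $\Phi_n\eqdef\opF+\beta_n\opG+\alpha(\Id-w_n)$ is Lipschitz with constant $L\eqdef L_\opF+\beta_0L_\opG+\alpha$.

\paragraph{Variational inequalities.}
Let $\opA=\NC_\scrK$. For any maps satisfying Assumption \ref{ass:2}, taking $v=\opF x$ in \eqref{eq:pointwise} gives
\[
\sup_{x\in\scrK}\inner{\opF x,\bar w_N-x}\le\Delta_N+\bar\ce_N\sup_{x\in\scrK}\norm{\opF x}<\infty .
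\]
The left side is the usual dual gap. It equals $\GapFeas(\bar w_N)$ if $\bar w_N\in\scrK$, because normal vectors then contribute nonpositive terms.

\paragraph{Backward-forward and Douglas-Rachford splitting.}
These encodings, taken from \cite[Section 4.1]{CMS}, are
\[
\opT=(\Id-\gamma\Phi_n)\circ\opJ_{\gamma\opA}\qquad\text{and}\qquad
\opT=\tfrac12\big(\Id+(2\opJ_{\Phi_n}-\Id)\circ(2\opJ_\opA-\Id)\big).
\]
Both use $\opZ=\opJ_{\gamma\opA}$, with a fixed $\gamma>0$ in the first case and $\gamma=1$ in the second.

\begin{lemma}\label{lem:BF}
In the setting of Theorem \ref{thm:main}, either encoding gives
\[
\GapFeas(\bar w_N)\le\frac{\beta_0c_0}{S_N}+C_\opG D\,\bar\beta_N+(\gamma^{-1}+L)D\,\bar\ce_N .
\]
\end{lemma}
\begin{proof}
The map $\Xi=\gamma^{-1}(\Id-\opZ)+\Phi_n\circ\opZ$ is $(\gamma^{-1}+L)$-Lipschitz, and $\Xi y\in(\opA+\Phi_n)(\opZ y)$ for all $y$. For both encodings, $\opT p=p$ means $\Xi p=0$. By Lemma \ref{lem:stop}, the vector $\xi_n=\Xi y_{K+1}$ therefore satisfies
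\[
\norm{\xi_n}\le(\gamma^{-1}+L)\ce_n,\qquad \alpha(w_n-w_{n+1})+\xi_n\in(\opM+\beta_n\opG)w_{n+1}.
\]
So $w_{n+1}$ solves \eqref{eq:Aux} exactly for the anchor $w_n+\xi_n/\alpha$. Hence \eqref{eq:step} holds with $w_{n+1}$ in place of $u_{n+1}$, with $r_n=\norm{w_n-x}$, and with last term $D\norm{\xi_n}$. Multiply by $\beta_n\lambda_n$, telescope as in Proposition \ref{prop:main}, and conclude as in (b).
\end{proof}

\section{Counterexamples}\label{sec:examples}

The constant $C_\opM$ occurs twice in Theorem \ref{thm:main}. We show that neither occurrence is a loss caused by the proof.

\begin{example}[Feasibility]
Let $\scrH=\R$, $\opM=\NC_{[-1,0]}$ and $\opG=0$. Use the forward-backward encoding $\opT=\opJ_{\gamma\opM}\circ(\Id-\gamma\alpha(\Id-w))$ with $\gamma=1/\alpha$ and $\opZ=\Id$, and take $\tau_k=0$ and $\theta_k=1/2$. For $w>0$ we have $\opT\equiv0$, so each inner step halves the iterate. Any $w_0>0$, however small, thus gives $\bar w_N>0$ for all $N$. Since $(0,v)\in\gr(\opM)$ for all $v\ge0$, we get $\GapFeas(\bar w_N)=+\infty$. Hence $C_\opM$ cannot in general be replaced by a finite constant in (b).
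\end{example}

By Remark \ref{rem:conv}, an example for (d) needs infinite dimension and a nonconvex domain.

\begin{example}[Weak Sharpness]
View $\scrH=L^2(0,1;\mathbb C\times\R)$ as a real Hilbert space, with elements $z=(a,b)$. Fix an integer $k\ge2$, and put $\sigma=\exp(-1/k)$ and $s=\sqrt{1-\sigma^2}\ge k^{-1/2}$. The map $g(a,b)=(-\sigma a,s|a|)$ is nonexpansive on $\mathbb C\times\R$. Define
\[
\opA z=z',\qquad\dom(\opA)=\{z\in H^1:z(0)=g(z(1))\}.
\]
This operator is monotone, since $2\inner{z'-y',z-y}=|z(1)-y(1)|^2-|z(0)-y(0)|^2\ge0$ on its domain. It is maximal, since solving $z+\opA z=f$ amounts to finding a fixed point $z(0)$ of the contraction
\[
\eta\mapsto g\Big(\exp(-1)\eta+\int_0^1\exp(t-1)f(t)\,dt\Big).
\]
A sum $\opA+\opB$ of maximally monotone operators is maximal if $\dom(\opA)$ meets the interior of $\dom(\opB)$ \cite{Roc70}. So $\opM=\opA+\NC_\scrK$ is maximally monotone for $\scrK=\{z:\norm z\le2\}$, and $D\le4$.

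\emph{Sharpness.} Let $z=(a,b)\in\dom(\opM)$. Every $x\in C_c^\infty(0,1)\cap\scrK$ satisfies $(x,x')\in\gr(\opM)$ and $\inner{x',z-x}=-\inner{x,z'}$. Hence $\GapFeas(z)\ge2\norm{z'}$. The boundary condition gives $|z(0)|=|a(1)|\le|a(1)-a(0)|\le\norm{z'}$, so $\norm z\le2\norm{z'}$. Therefore $\scrS_0=\{0\}$, and this set is weakly sharp with $\kappa=\rho=1$.

\emph{Iterates.} Let $\opG\equiv(0,-1)$, so that $\mu=0$, $C_\opG=1$ and $\GapOpt(a,b)=-\int_0^1b$. Take $\alpha=k$, $N=k^2$, $\beta_n=k^{-2}$ for $n<N$, and
\[
u_0(t)=w_0(t)=\big(\exp(\zeta(t-1)),\,s\big),\qquad\zeta=1/k+i\pi .
\]
Then $w_0\in\dom(\opM)$ and $\norm{w_0}\le\sqrt2$. The constant maps $\opT_k\equiv\opZ\equiv u_\beta(w)$ satisfy Assumption \ref{ass:2} and give $w_n=u_n$ for all tolerances. Consider the recursion
\begin{equation}\label{eq:rec}
\opA u_{n+1}=k(u_n-u_{n+1})+k^{-2}(0,1).
\end{equation}
Since $\opJ_{\opA/k}$ is nonexpansive and fixes $0$, its solution satisfies $\norm{u_n}\le\sqrt2+nk^{-3}<2$ for $n\le N$. The constraint $\scrK$ is thus inactive, and \eqref{eq:rec} describes the iterates $u_n=(a_n,b_n)$.

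The first component is $a_n=(1+\zeta/k)^{-n}a_0$. As $|1+\zeta/k|^2\le1+13k^{-2}$, we get $b_n(0)=s|a_n(1)|\ge s\exp(-7)$ for $n\le N$. Averaging \eqref{eq:rec} gives $\norm{(\bar w_N)'}\le5/k$. The second component of $\bar w_N$ is therefore at least $s\exp(-7)-5/k$ on $[0,1]$, and
\[
\GapOpt(\bar w_N)\le-\exp(-7)\,k^{-1/2}+5/k .
\]

\emph{Contradiction.} Suppose that (d) held with a constant $c_2$ that stays bounded as the tolerances tend to zero. Since $c_0\le8k$, the limit would give $\GapOpt(\bar w_N)\ge-10/k$, which is false for large $k$. Likewise, the original bound with such a constant in place of $C_1$ would give $\GapOpt(\bar w_N)\ge-18/k$.
\end{example}

\section{Conclusion}\label{sec:conc}

Seen from the exact solutions of its auxiliary problems, \texttt{DANTE} is a proximal point iteration with perturbed anchors. In these terms the main theorem of \cite{CMS} reduces to the single estimate \eqref{eq:step} and two choices of weights. The argument uses nothing about the inner loop beyond \eqref{eq:model}, so it applies unchanged to any inner solver with a known error bound.

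\end{document}
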